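# The Number of Objectives Needed to Trap the Multiobjective Spectral Projected Gradient Method at a Given Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract** Carrizo, Fazzio and Schuverdt proposed a nonmonotone projected gradient method with a spectral step length for multiobjective problems, and proved that its accumulation points are stationary. We ask which saddle points can attract this method. Let $x^*$ be an interior nondegenerate saddle point of a $C^2$ function $F_1$. Assume that the smallest and largest positive Hessian eigenvalues $a<b$ are simple, that the Armijo constant is below $1/2$, and that $2/(a+b)$ lies strictly between the step length safeguards. Let $m$ be the largest multiplicity of a negative eigenvalue. We add strongly convex quadratics to $F_1$, obtaining $\max\{3,m+1\}$ objectives that all decrease initially along a ray from $x^*$. Nevertheless, the method converges to $x^*$ at a uniform linear rate from a truncated open cone of starting points and an open interval of initial step lengths. This persists under small $C^2$ perturbations. No bounded step length rule has this behavior with fewer than $m+1$ objectives, so the count is exact for $m\geqslant2$. For $m=1$, two objectives suffice under an explicit condition on the spectrum.

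**Keywords** Multiobjective optimization · Spectral projected gradient method · Nonmonotone line search · Saddle points · Pole placement

**Mathematics Subject Classification** 90C29 · 90C26 · 65K05

## 1 Introduction

This paper concerns the multiobjective problem

$$\text{Minimize } F(x)=(F_1(x),\cdots,F_r(x))\ \text{ s.t. } x\in C, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^r$ is of class $C^2$ and $C\subset\mathbb R^n$ is closed and convex. A feasible point is locally weakly Pareto optimal if no feasible point near it has smaller values of all the objectives.

Carrizo, Fazzio and Schuverdt [1] modify the projected gradient method of [2] in two ways. They use the max-type nonmonotone line search of [3,4], and they replace the fixed step length by a multiobjective version of the spectral step length of [5,6]. They prove that accumulation points are stationary, and weakly Pareto optimal if all objectives are convex. Related first-order results appear in [7–9].

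The scalar theory suggests an improvement. Gradient descent with a small constant step avoids strict saddle points from almost every starting point [10]. The same holds for almost every constant step, and for a modified Armijo search with almost every initial step [11]. The counterexamples that we know of rely on coincidences. In [11,12] an exceptional step length maps an open set onto a null set. In [13] a zero of the gradient lies exactly on the boundary of the feasible set. One might therefore expect the method of [1] to avoid interior saddles, at least for generic problems or for saddles with many directions of negative curvature.

We show that neither improvement is possible, by treating the inverse problem. The function $F_1$ and its saddle $x^*$ are given, and we ask how many objectives make $x^*$ a *trap*. This means that $x^*$ is strictly dominated by nearby points and yet attracts a truncated open cone of starting points at a uniform linear rate (Definition 2). Let $m$ be the largest multiplicity of a negative eigenvalue of $\nabla^2F_1(x^*)$.

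- At least $m+1$ objectives are necessary, for every bounded step length rule (Theorem 1).
- If the Hessian is nonsingular and its smallest and largest positive eigenvalues are distinct and simple, then $\max\{3,m+1\}$ objectives suffice (Theorem 2). In particular, three suffice for every nondegenerate saddle with simple spectrum and at least two positive eigenvalues, whatever the number and size of the negative ones.
- Two objectives suffice if the spectrum is simple and nonzero, two adjacent gaps between positive eigenvalues decrease, and a nonresonance condition holds (Theorem 3).

The constructions require an Armijo constant below $1/2$, safeguards that admit the step lengths involved, and an initial step length in a suitable open interval. The added objectives are strongly convex quadratics, no backtracking occurs, and the traps survive perturbation of all the objectives. As a consequence, for $n\geqslant4$ there are open sets of biobjective problems on which a random start leads to a dominated point with probability as close to one as desired (Corollary 1).

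The cause is the particular spectral quotient of [1]. It measures the largest curvature among the active objectives, so the Hessian of an added objective acts as a feedback law for the step length. We use this feedback to stabilize a two-step zigzag of the kind studied by Akaike [14]. For the scalar Barzilai–Borwein method that zigzag is unstable [15]. Attracting cycles of the normalized scalar iteration were used in [16] to rule out superlinear convergence on open sets of convex quadratics. Stabilizing a periodic orbit by small parameter changes is an idea from the control of chaos [17], and pole placement is classical [18].

Section 2 recalls the method and defines traps. Section 3 proves the lower bound. Section 4 reduces the construction of traps to linear algebra. Sections 5 and 6 contain the constructions, and Sect. 7 gives conclusions.

**Notation** The norm $\|\cdot\|$ is Euclidean. At the point $x^*$ under study we write $e_i=\nabla F_i(x^*)$, $B_i=\nabla^2F_i(x^*)$, $H=B_1$ and $R_i(y)=y^\top B_iy/\|y\|^2$. If $\lambda$ is a simple eigenvalue of $H$, then $u_\lambda$ is a unit eigenvector for it.

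## 2 The Spectral Projected Gradient Method and Its Traps

Put $\varphi_x(v)=\max_i\nabla F_i(x)^\top v$. Throughout, $\sigma\in(0,1/2)$, the integer $M\geqslant1$ and $0<\beta_{\min}<\beta_{\max}$ are fixed. The following method is called PGM-GLL-B in [1].

**Algorithm 1** Take $x^0\in C$ and $\beta_0\in[\beta_{\min},\beta_{\max}]$. For $k=0,1,\cdots$:

**Step 1** Let $v^k$ minimize $\beta_k\varphi_{x^k}(v)+\|v\|^2/2$ over $v\in C-\{x^k\}$. Stop if $v^k=0$.

**Step 2** Let $\alpha_k$ be the largest $\alpha\in\{1,1/2,1/4,\cdots\}$ such that, for all $i$,
$$F_i(x^k+\alpha v^k)\leqslant\max_{0\leqslant j\leqslant\min\{k,M\}}F_i(x^{k-j})+\sigma\alpha\nabla F_i(x^k)^\top v^k. \tag{2}$$

**Step 3** Set $s=\alpha_kv^k$ and $x^{k+1}=x^k+s$. Let $\beta_{k+1}$ be the projection of
$$\frac{s^\top s}{\varphi_{x^{k+1}}(s)-\varphi_{x^k}(s)} \tag{3}$$
onto $[\beta_{\min},\beta_{\max}]$ if the denominator is positive, and $\beta_{\max}$ otherwise.

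A run that stops is regarded as constant from then on. The *monotone test* is (2) with $F_i(x^k)$ in place of the maximum.

Let $d(x)$ be the element of least norm in the convex hull of the gradients at $x$. A convex combination $d=\sum_iw_i\nabla F_i(x)$ equals $d(x)$ if and only if

$$\nabla F_i(x)^\top d\geqslant\|d\|^2\ \text{ for all } i,\ \text{ with equality when } w_i>0. \tag{4}$$

The unconstrained minimizer in Step 1 is $-\beta_kd(x^k)$; see [19]. Since $\|d(x)\|\leqslant\|\nabla F_1(x)\|$, near a critical point of $F_1$ in the interior of $C$ the iteration is

$$x^{k+1}=x^k-\alpha_k\beta_k\,d(x^k). \tag{5}$$

**Definition 1** A point $x^*\in\operatorname{int}C$ is a *saddle* of (1) if $\nabla F_1(x^*)=0$ and some $v\in\mathbb R^n$ satisfies

$$v^\top Hv<0,\qquad e_i^\top v<0\quad(i=2,\cdots,r). \tag{6}$$

Such a point is stationary. It is not locally weakly Pareto optimal, because $F(x^*+\gamma v)<F(x^*)$ for small $\gamma>0$.

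**Definition 2** A saddle $x^*$ is a *trap* if there are a nonempty open cone $\mathcal K$, a nonempty open interval $J\subset(\beta_{\min},\beta_{\max})$ and constants $\Delta,\Lambda>0$, $\vartheta\in(0,1)$ such that

$$\|x^k-x^*\|\leqslant\Lambda\vartheta^k\|x^0-x^*\|\quad\text{for all }k \tag{7}$$

whenever $x^0\in x^*+\mathcal K$, $\|x^0-x^*\|<\Delta$ and $\beta_0\in J$.

The trap is *robust* if, for each closed ball $\mathcal B\subset C$ centered at $x^*$, these data can be chosen with the following property. Every $\tilde F$ close enough to $F$ in $C^2(\mathcal B)$ has a trap $\tilde x$ with the same data, the corresponding runs stay in $\mathcal B$, and $\tilde x\to x^*$ as $\tilde F\to F$.

## 3 A Lower Bound on the Number of Objectives

In this section $x^*=0$ is a saddle, and $\operatorname{Proj}$ is the projection onto the cone $\{y: e_i^\top y\geqslant0,\ i\geqslant2\}$.

**Lemma 1** *The weights of $d(x)$ satisfy $\sum_{i\geqslant2}w_i=O(\|x\|)$ as $x\to0$. If $\varrho_l\downarrow0$ and $x_l/\varrho_l\to y$, then $d(x_l)/\varrho_l\to\operatorname{Proj}(Hy)$.*

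*Proof* By (6) there is $\gamma>0$ with $\nabla F_i(x)^\top v\leqslant-\gamma$ for $i\geqslant2$ and $x$ near $0$. Hence
$$\gamma\sum_{i\geqslant2}w_i\leqslant w_1\nabla F_1(x)^\top v-d(x)^\top v=O(\|x\|).$$
Thus $d(x_l)/\varrho_l$ and $w_i/\varrho_l$, $i\geqslant 2$, are bounded. Let $\bar d$ and $\mu_i\geqslant0$ be their limits along a subsequence. Then $\bar d=Hy+\sum_{i\geqslant2}\mu_ie_i$. Dividing (4) by $\varrho_l$ gives $e_i^\top\bar d\geqslant0$, with equality when $\mu_i>0$. These conditions characterize $\operatorname{Proj}(Hy)$. ∎

**Theorem 1** *If $x^*$ is a trap and $H$ has a negative eigenvalue of multiplicity $m$, then $r\geqslant m+1$. This remains true for arbitrary rules that choose $\alpha_k\in(0,1]$ and $\beta_k\in(0,\beta_{\max}]$.*

*Proof* Suppose that $r\leqslant m$, and call the eigenvalue $-\mu$. Its eigenspace contains a unit vector $z$ orthogonal to $e_2,\cdots,e_r$. Then $z^\top\nabla F_i(x)=O(\|x\|)$ for all $i$, and Lemma 1 gives
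$$z^\top d(x)=z^\top\nabla F_1(x)+O(\|x\|^2)=-\mu z^\top x+o(\|x\|).$$
Fix $y\in\mathcal K$ with $z^\top y\neq0$, fix $\varepsilon>0$, and start from $x^0=\varrho y$. For small $\varrho>0$, (5) and (7) imply that, for all $k$,
$$|z^\top x^{k+1}|\geqslant(1+\alpha_k\beta_k\mu)|z^\top x^k|-\varepsilon\|x^k\|\geqslant|z^\top x^k|-\varepsilon\Lambda\vartheta^k\|x^0\|.$$
Summing and using $x^k\to0$, we obtain $|z^\top y|\leqslant\varepsilon\Lambda\|y\|/(1-\vartheta)$. This is false for small $\varepsilon$. ∎

In particular, scalar problems have no traps. The next result shows that short steps can produce a trap only if they depend on the iterates.

**Proposition 1** *Let $b>0$ be an upper bound for the eigenvalues of $H$, and let $t_k\in(0,2/b]$ be independent of $x^0$. For any $r$, the iteration $x^{k+1}=x^k-t_kd(x^k)$ does not satisfy (7) on any nonempty truncated open cone.*

*Proof* Suppose that it does, and take $y^0\in\mathcal K$. Divide the run from $\varrho y^0$ by $\varrho$ and let $\varrho\downarrow0$. By Lemma 1 we obtain the sequence $y^{k+1}=y^k-t_k\operatorname{Proj}(Hy^k)$, which tends to zero by (7).

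Let $\hat y^k$ be the corresponding sequence from $y^0+\gamma v\in\mathcal K$, with $v$ as in (6) and $\gamma>0$ small. Put $z^k=\hat y^k-y^k$ and $p^k=\operatorname{Proj}(H\hat y^k)-\operatorname{Proj}(Hy^k)$. Projections are firmly nonexpansive, so $(p^k)^\top Hz^k\geqslant\|p^k\|^2$. Therefore
$$(z^{k+1})^\top Hz^{k+1}\leqslant(z^k)^\top Hz^k-t_k(2-t_kb)\|p^k\|^2\leqslant(z^k)^\top Hz^k.$$
Since $(z^0)^\top Hz^0<0$, this contradicts $z^k\to0$. ∎

## 4 Stable Cycles of the Spectral Step Length

From now on $H$ is nonsingular. We look for runs in which two groups of added objectives are active in turn. Split $\{2,\cdots,r\}$ into disjoint sets $I_0,I_1$, where $I_0$ may be empty. Let $E_j$ be the span of $\{e_i:i\in I_j\}$, and let $P_j$ be the orthogonal projector onto $E_j^\perp$.

**Definition 3** A *stable cycle* consists of the data $H,e_i,B_i,I_0,I_1$, vectors $g_0,g_1$, step lengths $t_0,t_1\in(\beta_{\min},\beta_{\max})$ and a number $\rho\in(0,1)$. With $d_j=P_jg_j$, the following must hold for $j=0,1$.

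(C1) $d_j\neq0$, $\ g_1=g_0-t_0Hd_0$ and $\rho g_0=g_1-t_1Hd_1$.

(C2) The vectors $e_i$, $i\in I_j$, are linearly independent, $e_i^\top d_j>0$ for $i\in I_{1-j}$, and (6) has a solution.

(C3) The maximum of $R_i(d_j)$ over $i\in\{1\}\cup I_j$ equals $1/t_{1-j}$ and is attained at a single index $i(j)$.

(C4) $t_jR_1(d_j)<2(1-\sigma)$, and $t_0R_i(d_0)<2(1-\sigma)$ for $i\in I_0$.

(C5) The following linear map $(\delta,T)\mapsto(\delta'',T'')$ of $g_0^\perp\times\mathbb R$ has spectral radius less than one:

$$\begin{aligned}\delta'&=Q_1[(I-t_0HP_0)\delta-THd_0],&T'&=\ell_0^\top\delta,\\ \rho\,\delta''&=Q_0[(I-t_1HP_1)\delta'-T'Hd_1],&T''&=\ell_1^\top\delta'.\end{aligned} \tag{8}$$

Here $Q_j$ is the orthogonal projector onto $g_j^\perp$ and

$$\ell_j=-\frac{2t_{1-j}^2}{\|d_j\|^2}\,P_j\Big(B_{i(j)}d_j-\frac{d_j}{t_{1-j}}\Big). \tag{9}$$

The cycle is *strict* if $d_j=g_j+\sum_{i\in I_j}\mu_ie_i$ with all $\mu_i>0$, for $j=0,1$.

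To interpret (C5), consider the maps

$$\Psi_j(g,\beta)=\big(g-\beta HP_jg,\ 1/R_{i(j)}(P_jg)\big).$$

They commute with positive scaling of $g$, so they act on pairs $(g/\|g\|,\beta)$. By (C1) and (C3), $(g_0/\|g_0\|,t_0)$ is a fixed point of the normalized map $\Psi_1\circ\Psi_0$. Formula (8) is the derivative at this point.

**Proposition 2** *Suppose that $x^*\in\operatorname{int}C$, $\nabla F_1(x^*)=0$, and the derivatives of $F$ at $x^*$ belong to a strict stable cycle. Then $x^*$ is a robust trap with $t_0\in J$. In the trapped runs $\alpha_k=1$ for all $k$, and the data of the trap can be chosen so that $\beta_{2k+j}$ is as close to $t_j$ as desired. If moreover*

$$t_1R_i(d_1)<2(1-\sigma)\quad(i\in I_1), \tag{10}$$

*then all these steps pass the monotone test.*

*Proof* Let $\varepsilon=\|\tilde F-F\|_{C^2(\mathcal B)}$ be small. Since $H$ is nonsingular, $\nabla\tilde F_1$ has a zero $\tilde x$ that tends to $x^*$ as $\varepsilon\to0$. It is a saddle, because (6) is an open condition.

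Write $H(x-\tilde x)=\varrho u$ with $\varrho>0$ and $\|u\|=1$. Let $(u,\beta)$ range over a small compact neighborhood $\mathcal N_j$ of $(g_j/\|g_j\|,t_j)$. Below, $o(1)$ tends to zero as $(\varrho,\varepsilon)\to0$, uniformly on $\mathcal N_j$. We have $\nabla\tilde F_1(x)=\varrho(u+o(1))$ and $\nabla\tilde F_i(x)=e_i+o(1)$ for $i\geqslant2$. Also $\nabla^2\tilde F_i=B_i+o(1)$ within distance $O(\varrho)$ of $\tilde x$.

*The direction.* Let $d$ be the projection of $\nabla\tilde F_1(x)$ onto the orthogonal complement of the vectors $\nabla\tilde F_i(x)-\nabla\tilde F_1(x)$, $i\in I_j$. By linear independence,
$$d=\nabla\tilde F_1(x)+\sum_{i\in I_j}w_i\big(\nabla\tilde F_i(x)-\nabla\tilde F_1(x)\big)=\varrho(P_ju+o(1)).$$
By strictness, the $w_i$ are positive and of order $\varrho$. So $d$ is a convex combination of the gradients, and $\nabla\tilde F_i(x)^\top d=\|d\|^2$ for $i\in\{1\}\cup I_j$. For $i\in I_{1-j}$, (C2) gives $\nabla\tilde F_i(x)^\top d\geqslant\gamma\varrho>\|d\|^2$ with a constant $\gamma>0$. By (4), the trial step is $s=-\beta d$.

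*The line search.* For $i\in I_{1-j}$ we have $\tilde F_i(x+s)-\tilde F_i(x)=(1+o(1))\nabla\tilde F_i(x)^\top s$. This is a decrease of order $\varrho$, and it passes the monotone test. For $i\in\{1\}\cup I_j$,
$$\tilde F_i(x+s)-\tilde F_i(x)=\Big(1-\frac\beta2R_i(P_ju)+o(1)\Big)\nabla\tilde F_i(x)^\top s.$$
Thus the monotone test holds whenever $t_jR_i(d_j)<2(1-\sigma)$.

By (C4), only the case $j=1$, $i\in I_1$ remains, and (10) settles it when assumed. In general, both the change in $\tilde F_i$ and the required decrease are $O(\varrho^2)$ in this case. If the preceding step had $j=0$, it decreased $\tilde F_i$ by an amount of order $\varrho$. Since $M\geqslant1$, (2) holds with $\alpha=1$.

*The next step length.* We have $\varphi_x(s)=-\beta\|d\|^2$. At $x+s$, the slopes along $s$ are $-\beta\|d\|^2+s^\top B_is+\varrho^2o(1)$ for $i\in\{1\}\cup I_j$. The remaining slopes are negative of order $\varrho$ and do not attain the maximum. By (C3), the quotient (3) equals $1/R_{i(j)}(P_ju)+o(1)$, and the safeguards are inactive. Hence one iteration acts on $(u,\beta)$ as the normalized map $\Psi_j$, up to $o(1)$. It multiplies $\varrho$ by $\|u-\beta HP_ju\|+o(1)$.

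*Invariance.* By (C5), the normalized map $\Psi_1\circ\Psi_0$ is a contraction near its fixed point, in suitable local coordinates and a suitable norm. Fix $\rho'\in(\rho,1)$. Every sufficiently small closed ball $\mathcal N\subset\mathcal N_0$ about the fixed point has three properties:

- $\Psi_0$ sends it into the interior of $\mathcal N_1$;
- $\Psi_1\circ\Psi_0$ sends it into its own interior;
- the two steps multiply $\varrho$ by less than $\rho'$.

By compactness, the true iteration has the same properties for small $\varrho$ and $\varepsilon$. Induction gives $\varrho_{2k}\leqslant(\rho')^k\varrho_0$ and $\varrho_{2k+1}=O(\varrho_{2k})$. Finally, $\mathcal N$ contains an open product neighborhood $\mathcal O\times J$ of the fixed point. So (7) holds with $\mathcal K=\{\varrho H^{-1}u:\varrho>0,\ u\in\mathcal O\}$. ∎

It is easier to construct cycles that are not strict. Let $0<a<b$ be simple eigenvalues of $H$, and put $\Pi=\operatorname{span}\{u_a,u_b\}$. If $1/t_0+1/t_1=a+b$, then

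$$(I-t_1H)(I-t_0H)=\rho I+t_0t_1(H-aI)(H-bI),\qquad\rho=1-abt_0t_1. \tag{11}$$

We call a stable cycle *planar* if its step lengths satisfy this relation, $d_j=g_j\in\Pi$ for $j=0,1$, the vector $g_0$ is a unit vector but not an eigenvector, and $i(1)\neq1$.

**Lemma 2** *Every planar stable cycle is a limit of strict stable cycles with the same $H$, $t_0$, $I_0$ and $I_1$.*

*Proof* Let $e_i(y)$ be the projection of $e_i$ onto $y^\perp$, and put $h_j(y)=\sum_{i\in I_j}e_i(y)$. Consider the following $2n+2$ equations in $(y_0,y_1,\hat t,\hat\rho)$:
$$\begin{aligned}y_1-\varepsilon h_1(y_1)&=(I-t_0H)y_0-\varepsilon h_0(y_0),&g_0^\top y_0&=1,\\ \hat\rho\,(y_0-\varepsilon h_0(y_0))&=(I-\hat tH)y_1-\varepsilon h_1(y_1),&\hat tR_1(y_0)&=t_1R_1(g_0).\end{aligned}$$
For $\varepsilon=0$ they are solved by $(g_0,g_1,t_1,\rho)$. By (11), a vector $(\dot y_0,\dot y_1,\dot t,\dot\rho)$ in the kernel of the Jacobian there satisfies $\dot y_1=(I-t_0H)\dot y_0$ and
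$$\dot\rho\,g_0+\dot t\,Hg_1=t_0t_1(H-aI)(H-bI)\dot y_0.$$
The left side lies in $\Pi$ and the right side in $\Pi^\perp$, so both vanish. The vectors $g_0$ and $Hg_1=(g_1-\rho g_0)/t_1$ are independent, so $\dot\rho=\dot t=0$. Since $a$ and $b$ are simple, $\dot y_0\in\Pi$. The two scalar equations show that $\dot y_0$ is orthogonal to $g_0$ and $Hg_0$, which span $\Pi$. So the kernel is trivial, and the implicit function theorem gives a nearby solution for small $\varepsilon>0$.

Replace $g_j$ by $y_j-\varepsilon h_j(y_j)$, $e_i$ by $e_i(y_j)$ for $i\in I_j$, and $(t_1,\rho)$ by $(\hat t,\hat\rho)$. Then $d_j=y_j$, (C1) holds, and every $\mu_i$ equals $\varepsilon$.

If $i(j)\neq1$, multiply $B_{i(j)}$ by a factor tending to one to restore the equality in (C3). If $i(0)=1$, that equality is the last of the equations above. All other conditions are open. ∎

The next lemma allows the vectors $\ell_j$ to be chosen freely.

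**Lemma 3** *Suppose that $d_j=g_j\neq0$ and that $\ell$ is orthogonal to $g_j$ and $E_j$. There is a positive definite matrix $B_{i(j)}$ for which $R_{i(j)}(g_j)=1/t_{1-j}$ and (9) gives $\ell_j=\ell$.*

*Proof* Write $g=g_j$ and $t=t_{1-j}$. The matrix $S=I-g\ell^\top/(2t)$ is invertible and $Sg=g$. So $B_{i(j)}=S^\top S/t$ is positive definite, and $B_{i(j)}g=g/t-\|g\|^2\ell/(2t^2)$. Both claims follow. ∎

Given $F_1$, it now suffices to find a planar stable cycle with positive definite $B_2,\cdots,B_r$. We then make it strict by Lemma 2 and apply Proposition 2 with

$$F_i(x)=e_i^\top(x-x^*)+\tfrac12(x-x^*)^\top B_i(x-x^*)\qquad(i\geqslant2). \tag{12}$$

## 5 Trapping the Method at a Given Saddle

We use two classical facts [18, Chaps. 3 and 5]. A pair $(A,p)$, formed by a square matrix and a vector, is controllable if and only if no left eigenvector of $A$ annihilates $p$. In that case $A+pk^\top$ is nilpotent for some real vector $k$.

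The step length provides only one scalar control, so repeated eigenvalues must first be separated. The two projections can do this.

**Lemma 4** *Let $N$ be a positive definite symmetric operator on a Euclidean space $U\neq\{0\}$, with largest eigenvalue multiplicity $m$. For subspaces $L_0,L_1\subset U$ with orthogonal projectors $\Gamma_0,\Gamma_1$, put $G_j=I+N(I-\Gamma_j)$. There are subspaces of dimensions $k_0=\lfloor m/2\rfloor$ and $k_1=m-1-k_0$, and a unit vector $f\in U$ orthogonal to $L_1$, such that the sum $L_0+L_1+\mathbb Rf$ is direct and $(G_0G_1,G_0Nf)$ is controllable.*

*Proof* Note that $k_1\leqslant k_0\leqslant k_1+1$ and $k_0+k_1<\dim U$. Consider three conditions on $(L_0,L_1)$:

(a) $L_1$ contains no eigenvector of $G_0$;

(b) $L_0$ meets each eigenspace of $G_1$ in dimension at most one;

(c) $(L_0+L_1)^\perp$ meets each eigenspace of $N$ in dimension at most one.

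Each condition is open, since a limit of violating lines or planes is again one. Each is also dense. Indeed, the eigenspace of $G_j$ for the eigenvalue one is $L_j$, and the others have dimension at most $\dim U-k_j$. So (a) holds when $L_1$ is in general position for fixed $L_0$, and (b) holds when $L_0$ is in general position for fixed $L_1$. Condition (c) holds when $L_0+L_1$ is a subspace of dimension $m-1$ in general position.

Among the pairs satisfying (a)–(c), choose one for which $G_0G_1$ has the largest number of distinct eigenvalues. The operators $S_j=N^{-1}+I-\Gamma_j$ are symmetric and positive definite, and $G_j=NS_j$. Thus $G_0G_1x=\zeta x$ is equivalent to the symmetric definite eigenproblem

$$S_1x=\zeta(NS_0N)^{-1}x. \tag{13}$$

In particular, $G_0G_1$ is diagonalizable with real eigenvalues. We claim that they are simple.

Suppose that an eigenvalue $\zeta$ has an eigenspace $V$ with $\dim V\geqslant2$. For $p\in L_1$ and $q\in L_1^\perp$, rotate $L_1$ by $\exp(\theta(qp^\top-pq^\top))$. The derivative of $S_1$ at $\theta=0$ is $-(qp^\top+pq^\top)$. By first-order perturbation theory [20, Chap. II], the derivatives of the eigenvalues issuing from $\zeta$ are the eigenvalues of the form $-2(p^\top x)(q^\top x)$ on $V$, relative to the definite form $x^\top(NS_0N)^{-1}x$.

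By maximality $\zeta$ does not split, so the first form is a multiple of the second. It vanishes at some nonzero vector because $\dim V\geqslant2$, and so it vanishes identically. Since $p$ and $q$ are arbitrary, $V\subset L_1$ or $V\perp L_1$. The same argument for $G_1G_0$ and its eigenspace $V'=G_1V$ gives $V'\subset L_0$ or $V'\perp L_0$.

If $V\subset L_1$, then $G_0=\zeta I$ on $V$, contrary to (a). If $V'\subset L_0$, then $G_1=\zeta I$ on $V'$, contrary to (b). In the remaining case $(I+N)^2=\zeta I$ on $V$. Then $V=V'$ lies in an eigenspace of $N$ and is orthogonal to $L_0+L_1$, contrary to (c). The claim follows.

By (a), $L_0\cap L_1=\{0\}$ and no eigenvector of $G_0G_1$ lies in $L_1$. Also $L_1^\perp\not\subset L_0+L_1$, since $L_0+L_1\neq U$. Avoiding finitely many proper subspaces of $L_1^\perp$, we find a unit vector $f\in L_1^\perp\setminus(L_0+L_1)$ that is orthogonal to no eigenvector of $G_0G_1$.

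Finally, $G_j^\top=N^{-1}G_jN$. So if $y$ is a left eigenvector of $G_0G_1$, then $G_0Ny$ is a right eigenvector, and $y^\top G_0Nf=(G_0Ny)^\top f\neq0$. ∎

**Theorem 2** *Let $x^*\in\operatorname{int}C$ be a critical point of a $C^2$ function $F_1$ with nonsingular indefinite Hessian $H$. Suppose that the smallest and largest positive eigenvalues $a<b$ of $H$ are simple and that $\beta_{\min}<2/(a+b)<\beta_{\max}$. Let $m$ be the largest multiplicity of a negative eigenvalue, and put $r=\max\{3,m+1\}$.*

*Then there are strongly convex quadratics $F_2,\cdots,F_r$ for which $x^*$ is a robust trap of Algorithm 1, with $2/(a+b)\in J$. In the trapped runs every unit step passes the monotone test. For $m\geqslant2$ this number of objectives is the least possible.*

*Proof* The last statement is Theorem 1. We construct a planar stable cycle. Put $t_0=t_1=t=2/(a+b)$, so that $\sqrt\rho=(b-a)/(b+a)$, and let
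$$g_0=\frac{2u_a+u_b}{\sqrt5},\quad g_1=\sqrt\rho\,\frac{2u_a-u_b}{\sqrt5},\quad n_0=\frac{u_a-2u_b}{\sqrt5},\quad n_1=\frac{u_a+2u_b}{\sqrt5}.$$
Then $n_j\perp g_j$, $\ n_j^\top g_{1-j}>0$, and $R_1(g_j)=(4a+b)/5<1/t$.

Let $U$ be the sum of the negative eigenspaces of $H$. Apply Lemma 4 to $N=-tH|_U$ and set
$$E_1=L_1+\mathbb R(n_1+f),\qquad E_0=\begin{cases}L_0,&m\geqslant2,\\ \mathbb Rn_0,&m=1.\end{cases}$$
Both spaces are nonzero, and their dimensions add up to $r-1$. Since $E_j\perp g_j$, (C1) holds with $d_j=g_j$.

Take $I_j$ of size $\dim E_j$ and select $i(j)\in I_j$. We will obtain $B_{i(j)}$ from Lemma 3, with
$$\ell_0\in U\cap L_0^\perp,\qquad\ell_1\in(\mathbb Rn_1+U)\cap E_1^\perp.$$
For the other added objectives take $B_i=aI$. Then (C3), (C4) and (10) hold, because $1<2(1-\sigma)$.

*Stability.* In (8), the components along eigenvectors with eigenvalues $\lambda\in(a,b)$ are decoupled from the rest. They are multiplied by $(1-t\lambda)^2/\rho<1$, so we omit them. Write $\delta=Xn_0+w$ and $\delta'=Yn_1+z$ with $w,z\in U$, and put $\eta=(Y+f^\top z)/2$. Then $P_1\delta'=\delta'-\Gamma_1z-\eta(n_1+f)$, and (8) becomes
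$$\begin{aligned}Y&=\kappa_0X-\kappa_1T,&z&=G_0w,\\ \rho X''&=\kappa_2Y+\kappa_3\eta-\kappa_4T',&\rho w''&=G_1z-\eta Nf.\end{aligned}$$
Here $\kappa_0=\sqrt\rho$ if $m\geqslant2$ and $\kappa_0=-3/5$ if $m=1$. Also $\kappa_1=4/(5t)$ and $\kappa_4=\sqrt\rho\,\kappa_1$. The values of $\kappa_2,\kappa_3$ will not matter. Marking the next period by a plus sign, we get

$$\begin{aligned}z^+&=\rho^{-1}(G_0G_1z-\eta\,G_0Nf),\\ Y^+&=\frac{\kappa_0}{\rho}(\kappa_2Y+\kappa_3\eta)-\frac{\kappa_0\kappa_4}{\rho}\,\ell_0^\top G_0^{-1}z-\kappa_1\ell_1^\top(Yn_1+z).\end{aligned} \tag{14}$$

As $\ell_0,\ell_1$ vary, the sum of the last two terms ranges over all linear functionals of $(Y,z)$. To see this, suppose that all these functionals vanish at $(Y,z)$. Then $G_0^{-1}z\in L_0$, so $z\in L_0$. Also $Yn_1+z\in E_1$, so $z\in Yf+L_1$. The directness of $L_0+L_1+\mathbb Rf$ forces $Y=0$ and $z=0$.

Consequently $\eta^+$ can be made any linear function of $(z,\eta)$. Consider the system with state $(z,\eta)$, input $\eta^+$, and the first equation of (14). A left eigenvector annihilating its input vector would give a left eigenvector of $G_0G_1$ annihilating $G_0Nf$. So this system is controllable by Lemma 4.

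Choose $\ell_0,\ell_1$ to make (14) nilpotent. Since $T'$, $\delta''$ and $T''$ are linear functions of $(Y,z)$, (C5) follows. We now fix the matrices $B_i$.

*The gradients.* For $I_1$ take the vectors $n_1+f$ and $n_1+f+l$, where $l$ runs through a basis of $L_1$. For $I_0$ take $n_0$ if $m=1$. If $m\geqslant2$, take $l+\gamma n_0$, where $l$ runs through a basis of $L_0$ and $\gamma>0$ is small. This last choice tilts $E_0$ inside $g_0^\perp$. It preserves (C1), (C3), (C4) and (10), and it preserves (C5) by continuity. In all cases $e_i^\top g_j>0$ for $i\in I_{1-j}$.

It remains to solve (6). If $m\geqslant2$, the components of $e_2,\cdots,e_r$ in $U$ are linearly independent. Some $v\in U$ therefore satisfies $e_i^\top v=-1$ for all $i\geqslant2$, and $v^\top Hv<0$. If $m=1$, take $v=-f-\gamma n_0$ with $\gamma>0$ small.

The cycle is thus planar and stable. Lemma 2 and Proposition 2, applied to (12), complete the proof. ∎

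The same runs are generated by the monotone search and by the average-type search of [7], whose reference values are at least $F(x^k)$. So Theorem 2 covers all three spectral variants tested in [1]. Moreover, all step lengths can be kept arbitrarily close to $2/(a+b)<2/b$. By Proposition 1, no predetermined sequence of such step lengths produces a trap.

## 6 Two Objectives

With one added objective, every second step length in our cycle is the ordinary Barzilai–Borwein step of $F_1$. We can then choose only $\ell_1$. A third positive eigenvalue makes up for this loss.

**Theorem 3** *Let $x^*\in\operatorname{int}C$ be a critical point of a $C^2$ function $F_1$ whose Hessian $H$ is nonsingular and indefinite and has simple eigenvalues. Suppose that three consecutive positive eigenvalues $a<c<b$ satisfy $b-c<c-a$, and that no two of the other eigenvalues add up to $a+b$. Suppose also that $\beta_{\min}<1/c$ and $1/(a+b-c)<\beta_{\max}$.*

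*Then there is a strongly convex quadratic $F_2$ such that $x^*$ is a robust trap of Algorithm 1 for $(F_1,F_2)$, with $1/c\in J$ and $\alpha_k=1$ in all trapped runs. If $c<2(1-\sigma)(a+b-c)$, these steps also pass the monotone test.*

*Proof* Put
$$\bar c=a+b-c,\quad t_0=\frac1c,\quad t_1=\frac1{\bar c},\quad\tau=\frac{\bar c}c\in(0,1),\quad h=\frac{\sqrt{(c-a)(b-c)}}c.$$
Then (11) holds with $\rho=h^2/\tau\in(0,1)$. Let
$$g_0=\sqrt{\frac{c-a}{b-a}}\,u_a+\sqrt{\frac{b-c}{b-a}}\,u_b,\qquad g_1=(I-t_0H)g_0.$$
We have $R_1(g_0)=\bar c$. Since $b-c<c-a$, the step from $g_0$ to $g_1$ reduces the relative weight of $u_b$. So $R_1(g_1)<\bar c<c$.

Choose a unit vector $n_0\in\Pi\cap g_0^\perp$ with $n_0^\top g_1>0$. In the basis $(g_0,n_0)$ of $\Pi$,
$$H|_\Pi=c\begin{pmatrix}\tau&-h\\-h&1\end{pmatrix},\qquad g_1=\begin{pmatrix}1-\tau\\h\end{pmatrix}.$$
Put $\nu=\|g_1\|$ and, in the same basis, $n_1=(h,\tau-1)^\top/\nu$. Denote the other eigenvalues by $\lambda_1,\cdots,\lambda_{n-3}$.

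Take $I_0=\varnothing$, $I_1=\{2\}$ and a unit vector
$$e_2=\alpha n_1+f_cu_c+\sum_lf_lu_{\lambda_l},$$
whose coefficients are positive and will be chosen below. Let $B_2$ come from Lemma 3. Then (C1), (C3) and (C4) hold with $d_j=g_j$, $i(0)=1$ and $i(1)=2$. Condition (10) reads $c<2(1-\sigma)\bar c$. Condition (C2) holds because $e_2^\top g_0=\alpha h/\nu>0$ and $v=-u_{\lambda_l}$ solves (6) when $\lambda_l<0$. It remains to arrange (C5).

Write $\delta=Xn_0+w$ with $w\perp\Pi$. Since $P_0=I$ and $I-t_0H$ annihilates $u_c$, we have $\delta'=Yn_1+\sum_lz_lu_{\lambda_l}$. Put
$$\eta=e_2^\top\delta'=\alpha Y+\sum_lf_lz_l,$$
so that $P_1\delta'=\delta'-\eta e_2$. Formula (9) gives $T'=2t_1^2chX$. Substitution in (8) yields
$$Y=\frac{h^2}\nu X-\frac{ch}\nu T,\qquad\rho X''=\frac\nu\tau Y-\alpha\Big(\frac\nu\tau+\frac{1-\tau}\nu\Big)\eta-2\rho X,$$
together with $z_l^+=p_lz_l+q_lf_l\eta$, where
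$$p_l=\frac{(1-t_0\lambda_l)(1-t_1\lambda_l)}\rho,\qquad q_l=\frac{t_1\lambda_l(1-t_0\lambda_l)}\rho\neq0.$$
By (11) and the hypotheses on the spectrum, the numbers $p_l$ are distinct and greater than one.

The components of $\ell_1$ along $n_1$ and the $u_{\lambda_l}$ are free, since its component along $u_c$ can be used to achieve $\ell_1\perp e_2$. Thus $T''$ is an arbitrary linear function of $(\eta,z)$. With $\xi=\alpha h^2X/\nu$ and $\kappa=1+\tau(1-\tau)/\nu^2>1$, the recursion takes the form

$$\begin{aligned}\xi^+&=-2\xi+(1-\kappa\alpha^2)\eta-\textstyle\sum_lf_lz_l,\\ \eta^+&=-2\xi+k_0\eta+\textstyle\sum_lk_lz_l,\\ z_l^+&=p_lz_l+q_lf_l\eta,\end{aligned} \tag{15}$$

where $k_0,\cdots,k_{n-3}$ are at our disposal. The pair $(\delta'',T'')$ is a linear function of $(\xi,\eta,z)$, so it suffices to make (15) stable.

Taking a Schur complement, we find the characteristic polynomial of (15):
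$$\chi(\zeta)=(\zeta+2)\psi(\zeta)+2\Big(1-\kappa\alpha^2-\sum_l\frac{q_lf_l^2}{\zeta-p_l}\Big)\prod_l(\zeta-p_l),$$
$$\psi(\zeta)=\Big(\zeta-k_0-\sum_l\frac{k_lq_lf_l}{\zeta-p_l}\Big)\prod_l(\zeta-p_l).$$
By partial fractions, $\psi$ can be any real monic polynomial of degree $n-2$. Hence $\chi$ can be any real monic polynomial of degree $n-1$ with $(-1)^{n-1}\chi(-2)=\omega$, where

$$\omega=2D\Big(1-\kappa\alpha^2+\sum_l\frac{q_lf_l^2}{2+p_l}\Big),\qquad D=\prod_l(2+p_l)>1. \tag{16}$$

Choose $\alpha^2=(1-1/D)/\kappa\in(0,1)$. Then $\omega\to2$ as all $f_l\to0$. Take the $f_l>0$ so small that $1<\omega<3$ and $\alpha^2+\sum_lf_l^2<1$, and let $f_c>0$ normalize $e_2$. We can now arrange that
$$\chi(\zeta)=\big(\zeta+2-\omega^{1/(n-1)}\big)^{n-1}.$$
The only root lies in $(-1,1)$, so (C5) holds. Lemma 2 and Proposition 2, applied to (12), finish the proof. ∎

For example, let $H=\operatorname{diag}(1,5,6,-1)$. The planar cycle has $t_0=1/5$, $t_1=1/2$, $\rho=2/5$, $\kappa=19/13$, $p_1=9/2$ and $q_1=-3/2$. The choice $\alpha^2=1/5$, $f_1^2=f_c^2=2/5$ gives $\omega=8$ in (16), so here one can even obtain $\chi(\zeta)=\zeta^3$.

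The cone of a trap may be narrow, but it can receive most starting points. The next proof uses the gluing device of [11, Remark 6] and [12]. Here the target is an open set, so the conclusion survives perturbation.

**Corollary 1** *Let $n\geqslant4$, let $C$ have nonempty interior, and let $\beta_{\min}<\beta_0<\beta_{\max}$. Fix a probability distribution of starting points on $C$ and a number $\varepsilon>0$. There is a smooth $F:\mathbb R^n\to\mathbb R^2$ with the following property. For every $\tilde F$ sufficiently $C^2$-close to $F$ on a suitable ball, with probability greater than $1-\varepsilon$ Algorithm 1 converges to a point that is not locally weakly Pareto optimal.*

*Proof* After a translation, $0\in\operatorname{int}C$ is not an atom of the distribution. Choose a compact set $S\subset C\setminus\{0\}$ of probability greater than $1-\varepsilon$.

Let $H$ have eigenvalues $a,c,b,-1,\cdots,-(n-3)$. Here $c=1/\beta_0$, and $a,b$ are chosen near $c$ so that the hypotheses of Theorem 3 hold. That theorem gives a pair $G$ of quadratics with $G(0)=0$ and a robust trap at $0$, with $\beta_0\in J$. Take its data for the unit ball, and fix a point $y$ of its truncated cone.

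For small $\gamma>0$, put $\phi(x)=1+\|x-\gamma y\|^2/(2\beta_0)$ and choose a smooth $F$ with
$$F(x)=\gamma^2G(x/\gamma)\ \text{ for }\|x\|\leqslant\gamma,\qquad F(x)=(\phi(x),2\phi(x))\ \text{ for }\|x\|\geqslant2\gamma.$$
This rescaling multiplies the trapped runs of $G$ by $\gamma$ and leaves their step lengths unchanged.

For $x^0\in S$ we have $d(x^0)=\nabla\phi(x^0)$, so $v^0=\gamma y-x^0$. The unit step passes (2) strictly, because $F(\gamma y)=O(\gamma^2)$ and $\sigma<1/2$. Moreover,
$$\varphi_{x^0}(v^0)=-\|v^0\|^2/\beta_0,\qquad\varphi_{x^1}(v^0)=O(\gamma)\|v^0\|.$$
So $\beta_1=\beta_0+O(\gamma)$ uniformly on $S$. Fix $\gamma$ so small that $\beta_1\in J$ for all $x^0\in S$.

From $x^1=\gamma y$ on, the run is a trapped run, since the extra stored value $F(x^0)$ can only relax (2). The pair $(x^1,\beta_1)$ varies continuously with $x^0$ and with the objectives. Compactness of $S$ and robustness of the trap give the same conclusion for $\tilde F$. ∎

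## 7 Conclusions

The stationarity theorem of [1] cannot be strengthened to almost sure local weak Pareto optimality for the spectral step length, even for generic problems. Its corollary on weak Pareto optimality can fail on open sets of problems and initial data when a single objective is nonconvex. Under the hypotheses of Theorem 2, the least number of objectives that makes a given saddle a trap is exactly $m+1$ for $m\geqslant2$. For $m=1$ it is two or three, and it is two under the hypotheses of Theorem 3.

We have not decided between two and three in the remaining cases with $m=1$. Our constructions do not cover Hessians with a single positive eigenvalue or with a repeated extreme positive eigenvalue. The lower bound concerns uniform linear attraction of a cone, and it does not exclude thinner basins of positive measure.
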